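\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ADLE}{\mathcal{ADLE}}
\newcommand{\Sc}{\Sigma_{\mathrm{c}}}
\newcommand{\oSc}{\overline{\Sigma}_{\mathrm{c}}}
\newcommand{\Pp}{P^{\perp}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}_{N}}
\newcommand{\xc}{\mathbf{x}_{\mathrm{c}}}
\DeclareMathOperator{\diag}{diag}

\title{Distributed Linear Parameter Estimation:\\
A Short Proof of Asymptotic Efficiency}
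\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the adaptive distributed linear estimator of Kar, Moura and
Poor, in which agents on a randomly switching network estimate a vector parameter
while learning their innovation gains. Their main theorem states that every agent
attains the asymptotic covariance of the best linear centralized estimator. We give
a short, elementary proof under the original hypotheses. One lemma bounds the decay
of a consensus+innovations recursion in terms of the network average of its forcing
term. A first application shows that the gains converge. A second shows that each
agent's estimate differs from the centralized estimate by $o(t^{-1/2})$ in
probability, so that efficiency follows from the central limit theorem for
i.i.d.\ vectors. The same lemma gives the almost sure agreement and consistency
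rates of the original paper.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}
In a sensor network, a single agent usually sees too little of an unknown parameter
to estimate it alone. It may also be ignorant of what the other agents measure, and
even of its own noise level. Kar, Moura and Poor~\cite{KMP} showed that these
limitations cost nothing asymptotically. In their adaptive distributed linear
estimator ($\ADLE$), each agent combines a \emph{consensus} step toward its current
neighbors with an \emph{innovation} step whose gain is learned online. If the model
is globally observable and the network is connected on average, then every agent
has the asymptotic covariance of the best linear estimator at a fusion center that
knows the model and receives all the data. The case of known gains had been treated
in~\cite{KM11}.

The proof in~\cite{KMP} has many stages. It develops pathwise rate lemmas for
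recursions with random contraction factors, and constructs such factors for the
network. Two estimates on quadratic forms and a supermartingale then give
boundedness, a second supermartingale gives consistency, and a bootstrap improves
the rate. Normality is finally obtained from Fabian's theorem~\cite{Fabian}. The
later work known to us treats other recursions. Kar and Moura~\cite{KM14} extend the
pathwise approach to exponential families, and Sahu, Jakoveti\'c and Kar~\cite{SJK}
study sparse communication, again using Fabian's theorem. Bianchi, Fort and
Hachem~\cite{BFH} prove a central limit theorem for distributed stochastic
approximation with identically distributed gossip matrices, which excludes the
vanishing consensus weights of the $\ADLE$. Sim\~oes and Xavier~\cite{SX} design a
different efficient estimator for Gaussian noise, with gains computed in advance
from the global model.

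Here we derive all three main theorems of~\cite{KMP} from one estimate,
Lemma~\ref{lm:main}. The key step is to subtract from the estimation error the
running mean of the network-averaged innovation noise. The difference obeys the same
recursion as the error, with a new forcing term. That term is not small, but its
network average is, and the lemma asks for nothing more. Since the gain learning
recursion has the same form, it needs no separate analysis. Efficiency is thus
proved directly, without first establishing pathwise boundedness or consistency of
the estimates. Beyond elementary inequalities, its proof uses only Egorov's theorem,
Slutsky's lemma, and the strong law and central limit theorem for i.i.d.\ vectors.

Several ingredients are borrowed. Approximating a stochastic approximation process
by an average of its noise goes back at least to Kersting~\cite{Kersting} and
Ruppert~\cite{Ruppert}. The mean-square contraction of a random averaging step is
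standard in the study of gossip~\cite{Boyd}. Joint moment bounds on the network
average and the disagreement appear in~\cite{BFH,POP}, and mean-square bounds with
vanishing consensus weights in~\cite{JBSK}. Lemma~\ref{lm:chung} is a form of
Chung's lemma~\cite{Chung}, and the localization by Egorov's theorem is taken
from~\cite{KMP}. We prove each of these in the form needed. Our contribution is the
reduction of the whole adaptive problem to Lemma~\ref{lm:main}.

Section~\ref{sec:not} fixes notation, and Section~\ref{sec:form} recalls the model
and the algorithm. Section~\ref{sec:main} states the theorems.
Section~\ref{sec:approx} contains the general lemmas, which
Section~\ref{sec:conv} applies to the $\ADLE$. The theorems are proved in
Section~\ref{sec:proofs}, and Section~\ref{sec:concl} concludes.

\subsection{Notation}\label{sec:not}
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and
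$\|X\|_{p}=(\E|X|^{p})^{1/p}$. The symbols $I$, $\one$, $\otimes$ and $\preceq$
denote an identity matrix, the all-ones vector in $\R^{N}$, the Kronecker product
and the positive semidefinite order. On $\R^{NM}$ let
\[
P=\tfrac{1}{N}\one\one^{T}\otimes I_{M},\qquad \Pp=I-P.
\]
The orthogonal projection $P$ replaces each of the $N$ blocks of a vector by their
average.

Time runs over $t=0,1,2,\dots$. Probabilities are computed under the true parameter,
and ``adapted'' refers to a fixed filtration $\{\F_{t}\}$. Random matrices $X_{t}$
are said to converge \emph{uniformly} to a deterministic $X$ if there are finite
constants $\epsilon_{t}\to0$ with $|X_{t}-X|\le\epsilon_{t}$ a.s.\ for every
$t\ge0$. Such a sequence is bounded by a constant.

\textbf{Spectral graph theory}: The Laplacian $L$ of a simple undirected graph on
$\{1,\dots,N\}$ with neighborhoods $\Omega_{n}$ is defined by
$(Lv)_{n}=\sum_{l\in\Omega_{n}}(v_{n}-v_{l})$. It is symmetric, $L\one=0$, and
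$0\preceq L\preceq NI$. We write $\lambda_{2}(\cdot)$ for the second smallest
eigenvalue.

\section{Problem Formulation}\label{sec:form}

\subsection{System Model and Preliminaries}
A network of $N$ agents seeks a parameter $\theta^{\ast}\in\R^{M}$. At time $t$,
agent $n$ observes
\[
\by_{n}(t)=H_{n}\theta^{\ast}+\zeta_{n}(t)\in\R^{M_{n}}.
\]
The stacked noise vectors $\zeta_{t}=[\zeta_{1}^{T}(t),\dots,\zeta_{N}^{T}(t)]^{T}$
are i.i.d.\ with mean zero and positive definite covariance
$\diag(R_{1},\dots,R_{N})$. Each $\zeta_{t}$ is $\F_{t+1}$-measurable and
independent of $\F_{t}$. Agent $n$ knows $H_{n}$, but not $R_{n}$ or the models of
the other agents. Put
\[
\Sc=\sum_{n=1}^{N}H_{n}^{T}R_{n}^{-1}H_{n},\qquad \oSc=\frac{1}{N}\Sc,\qquad
K_{n}=\oSc^{-1}H_{n}^{T}R_{n}^{-1},
\]
where the inverse exists by \textbf{(A.1)} below. Then
$\frac1N\sum_{n}K_{n}H_{n}=I$, and the best linear centralized estimator is
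\begin{equation}\label{eq:xc}
\xc(t)=\frac{1}{t}\sum_{s<t}\frac{1}{N}\sum_{n=1}^{N}K_{n}\by_{n}(s)
=\theta^{\ast}+\frac{1}{t}\sum_{s<t}\frac{1}{N}\sum_{n=1}^{N}K_{n}\zeta_{n}(s).
\end{equation}
Its error is a mean of centered i.i.d.\ vectors with covariance
$N^{-2}\sum_{n}K_{n}R_{n}K_{n}^{T}=\Sc^{-1}$. By the central limit theorem,
\begin{equation}\label{eq:clt}
\sqrt{t+1}\,(\xc(t)-\theta^{\ast})\Longrightarrow\mathcal{N}(0,\Sc^{-1}).
\end{equation}
For Gaussian noise, $\Sc$ is the Fisher information per time step.

\subsection{Adaptive Distributed Estimator: Algorithm $\ADLE$}
We recall the algorithm of~\cite{KMP}. Let $L_{t}$ be the Laplacian of the
communication graph at time $t$, and let $\Omega_{n}(t)$ be its neighborhoods.

\textbf{Estimate Update}: Starting from a deterministic $\bx_{n}(0)$, agent $n$
computes
\begin{equation}\label{eq:x}
\bx_{n}(t+1)=\bx_{n}(t)-\beta_{t}\sum_{l\in\Omega_{n}(t)}(\bx_{n}(t)-\bx_{l}(t))
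+\alpha_{t}K_{n}(t)(\by_{n}(t)-H_{n}\bx_{n}(t)).
\end{equation}

\textbf{Gain Update}: Given any positive numbers $\gamma_{t}\to0$, the gain is
\begin{equation}\label{eq:K}
K_{n}(t)=(G_{n}(t)+\gamma_{t}I)^{-1}H_{n}^{T}(Q_{n}(t)+\gamma_{t}I)^{-1}.
\end{equation}
Here $Q_{n}$ is a positive semidefinite sample covariance, given for $t\ge1$ by
\begin{equation}\label{eq:Q}
Q_{n}(t+1)=\frac1t\sum_{s=0}^{t}\by_{n}(s)\by_{n}^{T}(s)
-\Big(\frac1t\sum_{s=0}^{t-1}\by_{n}(s)\Big)
\Big(\frac1t\sum_{s=0}^{t-1}\by_{n}(s)\Big)^{T},
\end{equation}
and, with $D_{n}(t)=H_{n}^{T}(Q_{n}(t)+\gamma_{t}I)^{-1}H_{n}$,
\begin{equation}\label{eq:G}
G_{n}(t+1)=G_{n}(t)-\beta_{t}\sum_{l\in\Omega_{n}(t)}(G_{n}(t)-G_{l}(t))
+\alpha_{t}(D_{n}(t)-G_{n}(t)).
\end{equation}
The initial values $G_{n}(0)$, $Q_{n}(0)$, $Q_{n}(1)$ are fixed positive
semidefinite matrices. If $G_{n}(t)+\gamma_{t}I$ is singular, its pseudoinverse is
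used in~\eqref{eq:K}. By Lemma~\ref{lm:gain}, this a.s.\ happens at most finitely
often. The processes $\bx_{n}$, $K_{n}$, $Q_{n}$ and $G_{n}$ are adapted.

The assumptions are those of~\cite{KMP}.

\smallskip
\textbf{(A.1)}: \emph{The matrix $\oSc$ is invertible.}

\textbf{(A.2)}: \emph{The $L_{t}$ are i.i.d., each $L_{t}$ is $\F_{t+1}$-measurable
and independent of $\F_{t}$, and $\lambda:=\lambda_{2}(\E L_{t})>0$.}

\textbf{(A.3)}: \emph{The sequence $\{L_{t}\}$ is independent of $\{\zeta_{t}\}$.}

\textbf{(A.4)}: \emph{For some $\varepsilon_{1}>0$, every $\zeta_{n}(t)$ has a
finite moment of order $p:=2+\varepsilon_{1}$.}

\textbf{(A.5)}: \emph{The weights are}
\begin{equation}\label{eq:weights}
\alpha_{t}=a(t+1)^{-\tau_{1}},\qquad \beta_{t}=b(t+1)^{-\tau_{2}},\qquad
a,b>0,\quad 0<\tau_{2}<\tau_{1}\le1,
\end{equation}
\emph{and the gap $\mu:=\tau_{1}-\tau_{2}$ satisfies $\mu-1/p>1/2$.}

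\section{Main Results}\label{sec:main}
The following are Theorems 3.1--3.3 of~\cite{KMP}, with the additional
conclusion~\eqref{eq:equiv}. They are proved in Section~\ref{sec:proofs}. The first
two give pathwise rates of agreement and of convergence.

\begin{theorem}\label{th:agree}
Assume \textbf{(A.1)}--\textbf{(A.5)}. If
$0\le\tau_{0}<\tau_{1}-\tau_{2}-1/(2+\varepsilon_{1})$, then
$(t+1)^{\tau_{0}}|\bx_{n}(t)-\bx_{l}(t)|\to0$ a.s.\ for all agents $n$ and $l$.
\end{theorem}

\begin{theorem}\label{th:cons}
Assume \textbf{(A.1)}--\textbf{(A.5)}, $\tau_{1}=1$ and $a\ge1$. If
$0\le\tau<1/2$, then $(t+1)^{\tau}|\bx_{n}(t)-\theta^{\ast}|\to0$ a.s.\ for every
agent $n$.
\end{theorem}

The principal result is asymptotic efficiency. Its proof does not use the two
theorems above.

\begin{theorem}\label{th:eff}
Assume \textbf{(A.1)}--\textbf{(A.5)} and $\tau_{1}=a=1$. For every agent $n$,
\begin{equation}\label{eq:equiv}
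\sqrt{t+1}\,(\bx_{n}(t)-\xc(t))\to0\quad\text{in probability},
\end{equation}
and consequently
\[
\sqrt{t+1}\,(\bx_{n}(t)-\theta^{\ast})\Longrightarrow\mathcal{N}(0,\Sc^{-1}).
\]
\end{theorem}

\begin{remark}
We never use \textbf{(A.3)}. The proof of Theorem~\ref{th:eff} uses only $p\ge2$ and
$\mu>1/2$, so that theorem holds for noise of finite variance and every
$\tau_{2}\in(0,1/2)$. Also, the joint law of the agents' noises enters only through
the centralized benchmark~\eqref{eq:clt}. Everywhere else it is enough to impose the
noise assumptions agent by agent, as they are phrased in~\cite{KMP}.
\end{remark}

\section{Some Approximation Results}\label{sec:approx}
This section states three lemmas on general recursions, with proofs in
Appendix~\ref{app}. The first is deterministic.

\begin{lemma}[cf.~\cite{Chung}]\label{lm:chung}
Let $r_{t}=r(t+1)^{-\sigma}$ with $r>0$ and $0<\sigma\le1$. Let $q\ge0$, with $q<r$
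if $\sigma=1$. Suppose that nonnegative numbers $u_{t}$, $f_{t}$ satisfy
\[
u_{t+1}\le(1-r_{t})u_{t}+r_{t}f_{t}
\]
for all large $t$. If $f_{t}=O(t^{-q})$, then $u_{t}=O(t^{-q})$. If
$f_{t}=o(t^{-q})$, then $u_{t}=o(t^{-q})$.
\end{lemma}

The consensus step is multiplication by $W_{t}=I-\beta_{t}L_{t}\otimes I_{M}$, which
satisfies $W_{t}P=PW_{t}=P$. The next lemma is the only place where connectivity is
used. It requires no centering or independence of the forcing term $\bw_{t}$.

\begin{lemma}\label{lm:main}
Assume \textbf{(A.2)} and~\eqref{eq:weights}, and let $p\ge2$ and
$\mu=\tau_{1}-\tau_{2}$. Let $\{\bz_{t}\}$ be an adapted process in $\R^{NM}$, with
$\bz_{0}$ deterministic, such that
\begin{equation}\label{eq:rec}
\bz_{t+1}=(W_{t}-\alpha_{t}\Gamma_{t})\bz_{t}+\alpha_{t}\bw_{t}.
\end{equation}
Suppose that $\sup_{t}\|\bw_{t}\|_{p}<\infty$ and that $\Gamma_{t}\to\Gamma$
uniformly, where $P\Gamma P=P$. Then:
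\begin{itemize}
\item[(i)] $\|\Pp\bz_{t}\|_{p}=O(t^{-\mu})$, and $|\Pp\bz_{t}|=o(t^{-q})$ a.s.\ for
every $q<\mu-1/p$.
\end{itemize}
Moreover, for $0\le q<3a/4$:
\begin{itemize}
\item[(ii)] if $q<\mu-1/p$ and $|P\bw_{t}|=o(t^{-q})$ a.s., then
$|\bz_{t}|=o(t^{-q})$ a.s.;
\item[(iii)] if $q<\mu$ and $\|P\bw_{t}\|_{2}=o(t^{-q})$, then
$\|\bz_{t}\|_{2}=o(t^{-q})$.
\end{itemize}
\end{lemma}

The coefficients of the $\ADLE$ converge only almost surely. The last lemma lets us
treat them as uniformly convergent.

\begin{lemma}\label{lm:local}
Let adapted random matrices $X_{t}$ converge a.s.\ to a deterministic $X$. For every
$\delta\in(0,1)$ there are adapted $X_{t}^{\delta}$ that converge uniformly to $X$
and satisfy $\mathbb{P}(X_{t}^{\delta}=X_{t}\text{ for all }t)\ge1-\delta$.
\end{lemma}

\begin{remark}\label{rem:local}
Replacing $X_{t}$ by $X_{t}^{\delta}$ in a recursion leaves the entire solution path
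unchanged outside an event of probability at most $\delta$, and $\delta$ is
arbitrary. Hence, to prove that a quantity built from the solution tends to zero
a.s.\ or in probability, we may assume that $X_{t}\to X$ uniformly.
\end{remark}

\section{Convergence and Asymptotic Properties}\label{sec:conv}
Assumptions \textbf{(A.1)}--\textbf{(A.5)} are in force from now on. We apply
Lemma~\ref{lm:main} first to the gains.

\begin{lemma}\label{lm:gain}
For every $n$, $G_{n}(t)\to\oSc$ and $K_{n}(t)\to K_{n}$ a.s.
\end{lemma}

\begin{proof}
Let $Z_{t}$ and $\Delta_{t}$ be the $NM\times M$ matrices with blocks
$G_{n}(t)-\oSc$ and $D_{n}(t)-\oSc$, respectively. Then~\eqref{eq:G} reads
\[
Z_{t+1}=(W_{t}-\alpha_{t}I)Z_{t}+\alpha_{t}\Delta_{t}.
\]
The strong law of large numbers in~\eqref{eq:Q} gives $Q_{n}(t)\to R_{n}$ a.s. So
$\Delta_{t}$ converges a.s.\ to the matrix $\Delta$ with blocks
$H_{n}^{T}R_{n}^{-1}H_{n}-\oSc$, and $P\Delta=0$. By Remark~\ref{rem:local} we may
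take this convergence to be uniform. Lemma~\ref{lm:main}(ii), applied to each column
with $\Gamma_{t}=I$ and $q=0$, gives $Z_{t}\to0$ a.s. The claim about $K_{n}(t)$
follows from~\eqref{eq:K}, because $\oSc$ and $R_{n}$ are invertible.
\end{proof}

We turn to the estimates. Let $\be_{t}\in\R^{NM}$ have blocks
$\bx_{n}(t)-\theta^{\ast}$. Let $\K_{t}$, $\K$ and $\mathcal{H}$ be block diagonal
with blocks $K_{n}(t)$, $K_{n}$ and $H_{n}$, and put
$\Gamma_{t}=\K_{t}\mathcal{H}$ and $\Gamma=\K\mathcal{H}$. Then~\eqref{eq:x} reads
\begin{equation}\label{eq:e}
\be_{t+1}=(W_{t}-\alpha_{t}\Gamma_{t})\be_{t}+\alpha_{t}\K_{t}\zeta_{t},
\end{equation}
and $P\Gamma P=P$ because $\frac1N\sum_{n}K_{n}H_{n}=I$.

Theorems~\ref{th:agree} and~\ref{th:cons} and the claim~\eqref{eq:equiv} all assert
convergence to zero, a.s.\ or in probability. By Lemma~\ref{lm:gain} and
Remark~\ref{rem:local}, \emph{in proving them we may and do assume that $\{\K_{t}\}$
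in~\eqref{eq:e} is an adapted process converging uniformly to $\K$}. The vectors
$\K_{t}\zeta_{t}$ are then martingale differences, bounded in $L^{p}$. Define the
running mean of their network averages by
\[
\bmm_{0}=0,\qquad \bmm_{t}=\frac1t\sum_{s<t}P\K_{s}\zeta_{s}.
\]

\begin{lemma}\label{lm:subtract}
Let $\tau_{1}=1$. Then $\bz_{t}=\be_{t}-a\bmm_{t}$ satisfies the hypotheses of
Lemma~\ref{lm:main}, with a forcing term for which
\begin{equation}\label{eq:Pw}
|P\bw_{t}|\le\big(|1-a|+a|\Gamma-\Gamma_{t}|\big)\,|\bmm_{t}|.
\end{equation}
\end{lemma}

\begin{proof}
Since $\alpha_{t}=a/(t+1)$ and $W_{t}\bmm_{t}=\bmm_{t}$, we have
\[
a\bmm_{t+1}=aW_{t}\bmm_{t}+\alpha_{t}(P\K_{t}\zeta_{t}-\bmm_{t}).
\]
Subtracting this from~\eqref{eq:e} gives~\eqref{eq:rec} with
\[
\bw_{t}=\Pp\K_{t}\zeta_{t}+(I-a\Gamma_{t})\bmm_{t}.
\]
This is bounded in $L^{p}$, since
$\|\bmm_{t}\|_{p}\le\sup_{s}\|\K_{s}\zeta_{s}\|_{p}$. Finally,
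$P\Gamma\bmm_{t}=P\Gamma P\bmm_{t}=\bmm_{t}$, so
$P\bw_{t}=(1-a)\bmm_{t}+aP(\Gamma-\Gamma_{t})\bmm_{t}$.
\end{proof}

\section{Proofs of Main Results}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{th:agree}]
Apply Lemma~\ref{lm:main}(i) to~\eqref{eq:e}, and note that
$|\bx_{n}(t)-\bx_{l}(t)|\le2|\Pp\be_{t}|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cons}]
As $\tau<1/2$, the martingale $\sum_{s<t}(s+1)^{\tau-1}P\K_{s}\zeta_{s}$ is bounded
in $L^{2}$, so it converges a.s. Kronecker's lemma gives $|\bmm_{t}|=o(t^{-\tau})$
a.s., and by~\eqref{eq:Pw} the same holds for $|P\bw_{t}|$. Since
$\tau<1/2<\min(3a/4,\,\mu-1/p)$, Lemma~\ref{lm:main}(ii) gives
$|\be_{t}-a\bmm_{t}|=o(t^{-\tau})$ a.s. Hence $|\be_{t}|=o(t^{-\tau})$ a.s.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:eff}]
Martingale differences are orthogonal, so $\|\bmm_{t}\|_{2}=O(t^{-1/2})$. Since
$a=1$ and $\Gamma_{t}\to\Gamma$ uniformly, \eqref{eq:Pw} gives
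$\|P\bw_{t}\|_{2}=o(t^{-1/2})$. Lemma~\ref{lm:main}(iii) with
$q=1/2<\min(3/4,\mu)$ yields
\[
\|\be_{t}-\bmm_{t}\|_{2}=o(t^{-1/2}).
\]
By~\eqref{eq:xc}, $\one\otimes(\xc(t)-\theta^{\ast})=\frac1t\sum_{s<t}P\K\zeta_{s}$.
Orthogonality and the uniform convergence of $\K_{s}$ therefore give
\[
\big\|\bmm_{t}-\one\otimes(\xc(t)-\theta^{\ast})\big\|_{2}^{2}
=\frac{1}{t^{2}}\sum_{s<t}\|P(\K_{s}-\K)\zeta_{s}\|_{2}^{2}=o(t^{-1}).
\]
The two displays imply~\eqref{eq:equiv}, which passes to the original gains by
Remark~\ref{rem:local}. Asymptotic normality follows from~\eqref{eq:equiv},
\eqref{eq:clt} and Slutsky's lemma.
\end{proof}

\section{Conclusion}\label{sec:concl}
The learning step and the estimation step of the $\ADLE$ are instances of one linear
recursion, and one estimate for that recursion gives agreement, consistency and
efficiency. The argument also shows what each design choice does. The gap
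$\tau_{1}-\tau_{2}>1/2$ makes the disagreement negligible on the scale $t^{-1/2}$.
The weight $\alpha_{t}=1/(t+1)$ and the identity $\frac1N\sum_{n}K_{n}H_{n}=I$ make
the network average track a sample mean. No rate of learning is needed:
Section~\ref{sec:proofs} applies to any adapted gains that converge a.s.\ to the
$K_{n}$.

\appendix
\section{Proofs in Section~\ref{sec:approx}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lm:chung}]
Put $h_{t}=t^{q}u_{t}$. The hypothesis on $q$ says that $\lim_{t}q/(tr_{t})<1$.
Hence there is $\kappa>0$ such that $(1+1/t)^{q}(1-r_{t})\le1-\kappa r_{t}$ for large
$t$, and then
\[
h_{t+1}\le(1-\kappa r_{t})h_{t}+r_{t}(t+1)^{q}f_{t}.
\]
If $(t+1)^{q}f_{t}\le\kappa B$ eventually, then
$h_{t+1}-B\le(1-\kappa r_{t})(h_{t}-B)$ eventually. As $\sum_{t}r_{t}=\infty$, this
gives $\limsup_{t}h_{t}\le B$. Some finite $B$ is admissible in the first case, and
every $B>0$ is admissible in the second.
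\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:main}]
Let the constant $C\ge1$ bound $|\Gamma_{t}|$ and $\|\bw_{t}\|_{p}$ for all $t$. Put
$u_{t}=\|P\bz_{t}\|_{p}$ and $v_{t}=\|\Pp\bz_{t}\|_{p}$, which are finite by
induction on $t$. Below, $t$ is so large that $\alpha_{t}\le1$, $N\beta_{t}\le1$ and
$|\Gamma_{t}-\Gamma|\le1/4$ a.s. Projecting~\eqref{eq:rec} and using $P\Gamma P=P$,
we get
\begin{align*}
P\bz_{t+1}&=(1-\alpha_{t})P\bz_{t}
+\alpha_{t}P\big((\Gamma-\Gamma_{t})P\bz_{t}-\Gamma_{t}\Pp\bz_{t}+\bw_{t}\big),\\
\Pp\bz_{t+1}&=W_{t}\Pp\bz_{t}+\alpha_{t}\Pp(\bw_{t}-\Gamma_{t}\bz_{t}).
\end{align*}
The first identity gives the pathwise bound
\begin{equation}\label{eq:avg}
|P\bz_{t+1}|\le\big(1-\tfrac34\alpha_{t}\big)|P\bz_{t}|
+\alpha_{t}\big(C|\Pp\bz_{t}|+|P\bw_{t}|\big).
\end{equation}
For the second, write $\mathbf{d}=\Pp\bz_{t}$. Since $0\preceq W_{t}\preceq I$, we
have $|W_{t}\mathbf{d}|\le|\mathbf{d}|$ and
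$|W_{t}\mathbf{d}|^{2}\le\mathbf{d}^{T}W_{t}\mathbf{d}$. As $\mathbf{d}$ is
$\F_{t}$-measurable and $P\mathbf{d}=0$, assumption \textbf{(A.2)} gives
\[
\E\big[\,|W_{t}\mathbf{d}|^{p}\mid\F_{t}\big]
\le|\mathbf{d}|^{p-2}\,\mathbf{d}^{T}(\E W_{t})\mathbf{d}
\le(1-\lambda\beta_{t})|\mathbf{d}|^{p}.
\]
Thus $\|W_{t}\mathbf{d}\|_{p}\le(1-\lambda\beta_{t})^{1/p}v_{t}
\le(1-c\beta_{t})v_{t}$, where $c=\lambda/p$. By Minkowski's inequality,
\begin{align}
u_{t+1}&\le\big(1-\tfrac34\alpha_{t}\big)u_{t}+C\alpha_{t}(v_{t}+1),\label{eq:u}\\
v_{t+1}&\le(1-c\beta_{t})v_{t}+C\alpha_{t}(u_{t}+v_{t}+1).\label{eq:v}
\end{align}

(i) Put $V_{t}=4Cu_{t}+v_{t}$ and $C'=4C^{2}+C$. Add $4C$ times~\eqref{eq:u}
to~\eqref{eq:v}. Since $\beta_{t}/\alpha_{t}\to\infty$, for large $t$ we obtain
\[
V_{t+1}\le\big(1-\tfrac12\alpha_{t}\big)4Cu_{t}+(1-c\beta_{t}+C'\alpha_{t})v_{t}
+C'\alpha_{t}\le\big(1-\tfrac12\alpha_{t}\big)V_{t}+C'\alpha_{t}.
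\]
So $V_{t}$ is bounded, by Lemma~\ref{lm:chung} with $q=0$. Now~\eqref{eq:v} becomes
$v_{t+1}\le(1-c\beta_{t})v_{t}+\beta_{t}\,O(t^{-\mu})$. Since $\tau_{2}<1$,
Lemma~\ref{lm:chung} gives $v_{t}=O(t^{-\mu})$. If $q<\mu-1/p$, then
\[
\E\sum_{t\ge1}\big(t^{q}|\Pp\bz_{t}|\big)^{p}=\sum_{t\ge1}(t^{q}v_{t})^{p}<\infty,
\]
so $t^{q}|\Pp\bz_{t}|\to0$ a.s.

(ii) By (i) and the hypothesis, $C|\Pp\bz_{t}|+|P\bw_{t}|=o(t^{-q})$ a.s. Apply
Lemma~\ref{lm:chung} to~\eqref{eq:avg} on each sample path, with
$r_{t}=\frac34\alpha_{t}$. It gives $|P\bz_{t}|=o(t^{-q})$ a.s., and the other
component of $\bz_{t}$ is covered by (i).

(iii) Take $L^{2}$ norms in~\eqref{eq:avg} and argue as in (ii), using
$\|\Pp\bz_{t}\|_{2}\le v_{t}=o(t^{-q})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:local}]
We have $\sup_{t}|X_{t}|<\infty$ a.s. Together with Egorov's theorem, this provides
an event $E$ of probability at least $1-\delta$ for which the constants
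$\epsilon_{t}=\sup_{\omega\in E}|X_{t}(\omega)-X|$ are finite and tend to zero. Set
$X_{t}^{\delta}=X_{t}$ if $|X_{t}-X|\le\epsilon_{t}$, and $X_{t}^{\delta}=X$
otherwise. This process is adapted, converges uniformly to $X$, and equals
$\{X_{t}\}$ on $E$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{KMP} S.~Kar, J.~M.~F. Moura, and H.~V. Poor.
Distributed linear parameter estimation: Asymptotically efficient adaptive
strategies. \emph{SIAM J. Control Optim.}, 51(3):2200--2229, 2013.
arXiv:1109.4960.

\bibitem{KM11} S.~Kar and J.~M.~F. Moura.
Convergence rate analysis of distributed gossip (linear parameter) estimation:
Fundamental limits and tradeoffs. \emph{IEEE J. Sel. Topics Signal Process.},
5(4):674--690, 2011. arXiv:1011.1677.

\bibitem{Fabian} V.~Fabian.
On asymptotic normality in stochastic approximation.
\emph{Ann. Math. Statist.}, 39:1327--1332, 1968.

\bibitem{KM14} S.~Kar and J.~M.~F. Moura.
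Asymptotically efficient distributed estimation with exponential family statistics.
\emph{IEEE Trans. Inform. Theory}, 60(8):4811--4831, 2014. arXiv:1301.5047.

\bibitem{SJK} A.~K. Sahu, D.~Jakoveti\'c, and S.~Kar.
Communication optimality trade-offs for distributed estimation.
arXiv:1801.04050, 2018.

\bibitem{BFH} P.~Bianchi, G.~Fort, and W.~Hachem.
Performance of a distributed stochastic approximation algorithm.
\emph{IEEE Trans. Inform. Theory}, 59(11):7405--7418, 2013. arXiv:1203.1505.

\bibitem{SX} A.~Sim\~oes and J.~Xavier.
FADE: Fast and asymptotically efficient distributed estimator for dynamic networks.
arXiv:1807.11878, 2018.

\bibitem{Kersting} G.~Kersting.
Almost sure approximation of the Robbins--Monro process by sums of independent
random variables. \emph{Ann. Probab.}, 5(6):954--965, 1977.

\bibitem{Ruppert} D.~Ruppert.
Almost sure approximations to the Robbins--Monro and Kiefer--Wolfowitz processes
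with dependent noise. \emph{Ann. Probab.}, 10(1):178--187, 1982.

\bibitem{Boyd} S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah.
Randomized gossip algorithms.
\emph{IEEE Trans. Inform. Theory}, 52(6):2508--2530, 2006.

\bibitem{POP} S.~Pu, A.~Olshevsky, and I.~Ch. Paschalidis.
A sharp estimate on the transient time of distributed stochastic gradient descent.
arXiv:1906.02702, 2019.

\bibitem{JBSK} D.~Jakoveti\'c, D.~Bajovi\'c, A.~K. Sahu, and S.~Kar.
Convergence rates for distributed stochastic optimization over random networks.
arXiv:1803.07836, 2018.

\bibitem{Chung} K.~L. Chung.
On a stochastic approximation method.
\emph{Ann. Math. Statist.}, 25:463--483, 1954.

\end{thebibliography}
\end{document}
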